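# Newton seeking control needs quadratic memory

Claude

*Autonomous unpublished manuscript*

**Summary.** Newton seeking controllers store a Hessian estimate so that their settling time is insensitive to the conditioning of the unknown map. This paper proves that, with an inexact sensor, no digital controller can obtain this benefit with substantially less storage. The cost is a convex quadratic in $n$ variables with condition number $\kappa$, measured with relative error $\eta$. Let $\ell=\ln\kappa/\ln(1/\eta)$. With enough memory for a Hessian, the optimal settling time is $\Theta(n^2\ell)$ samples, and a Newton seeker attains it. With any memory between $n^{1+\epsilon}$ and $n^{2-\epsilon}$ bits, it is $n^{\Theta(\ell)}$. These estimates hold for large $n$, polynomially small $\eta$, and $\eta^{-20}\le\kappa\le\exp(n^{\epsilon/8})$. The lower bounds apply to all nonlinear, time-varying and randomized controllers.

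## 1 Introduction

A real-time optimizer is most useful when its settling time can be predicted without a model of the process. Extremum seeking control (ESC) needs only measurements of the cost [1], but the speed of gradient-based ESC depends on the unknown Hessian. Newton seeking reduces this dependence by estimating the Hessian on line [2, 3]. Guay and Benosman [4] proposed a version aimed at finite-time convergence. Fixed-time and prescribed-time designs are given in [5, 6].

A Hessian estimate is expensive. In [4] it takes $n(n+1)/2$ states, while the rest of the loop takes $2n$. We ask whether some other controller, of any structure, could do as well with far less memory.

Counting unknown parameters does not answer this question. With exact readings, conjugate gradients with difference quotients minimizes any convex quadratic in $O(n^2)$ samples and stores $O(n)$ real numbers. That sample count is optimal at high accuracy [7]. Linear systems can also be solved in polynomial time with nearly linear storage in bits [8].

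In this paper, we show that a small sensor error changes the answer. The ratio $\ell=\ln\kappa/\ln(1/\eta)$ measures the spread of the Hessian spectrum in units of the sensor's precision. A Newton seeker settles in time linear in $\ell$. Every controller with at most $n^{2-\epsilon}$ bits needs time exponential in $\ell$, even to halve its distance to the optimum. For $\eta=n^{-2}$, this is the difference between a logarithm of $\kappa$ and a power of $\kappa$. We prove upper and lower bounds in both regimes.

Memory limits in convex optimization were raised as an open problem in [9]. Superlinear query bounds for nonsmooth costs followed in [10–12]. The closest result is due to Blanchard [13]. For feasibility problems with a separation oracle, he showed that deterministic algorithms with subquadratic memory need a number of queries polynomial in the inverse accuracy. His bound for randomized algorithms covers a smaller range of memory. For regression from random samples, Sharan, Sidford and Valiant [14] proved a doubly logarithmic penalty for subquadratic memory, and asked whether ill conditioning forces a polynomial one. Low-memory methods whose cost is exponential in the number of curvature scales appear in [15]. We know of no earlier superpolynomial memory separation for quadratic costs observed through their values.

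Our proof borrows two ideas. The first is that many near-null vectors of a random matrix are costly to remember [10]. The second is that this cost can be multiplied across nested time scales [13]. The additional difficulty here is that every reading mixes all scales of one quadratic, so tiny changes of a single probe could reveal the whole Hessian. We construct a sensor that prevents this and that the controller cannot exploit as extra memory.

Section 2 collects two tools, and Section 3 states the problem. Section 4 contains the designs and the lower bounds. Section 5 works out three consequences, and Section 6 concludes. Two proofs are deferred to the Appendix.

## 2 Preliminaries

Norms are Euclidean or spectral. The letters $c,C$ denote positive absolute constants.

### 2.1 Quadratic interpolation

Let $\mathcal D$ consist of $0$, the vectors $\pm e_a$, and the vectors $e_a+e_b$ with $a<b$. It has $D=(n+1)(n+2)/2$ points, all with $\|w\|^2\le2$. A quadratic $\phi(w)=\phi_0+2b^\top w+w^\top Qw$ is recovered from its values on $\mathcal D$ by $\phi_0=\phi(0)$ and

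$$
b_a=\frac{\phi(e_a)-\phi(-e_a)}4,\qquad Q_{aa}=\frac{\phi(e_a)+\phi(-e_a)}2-\phi(0),
$$

$$
Q_{ab}=\frac{\phi(e_a+e_b)-\phi(e_a)-\phi(e_b)+\phi(0)}2 .
$$

If the values have errors at most $e$, each coefficient has error at most $2e$. The resulting interpolant $\hat\phi$ therefore satisfies

$$
|\hat\phi(w)-\phi(w)|\le 2e(n+1)(1+\|w\|^2).\tag{1}
$$

### 2.2 Adaptive linear queries

We use the following standard facts [16]. For a $k\times N$ standard Gaussian matrix $X$, we have $\mathbb E\|X\|\le\sqrt k+\sqrt N$, and $\mathbb E\,\sigma_{\min}(X)\ge\sqrt k-\sqrt N$ if $N\le k$. A function of $X$ that is 1-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The same bound holds for deviations below the mean.

**Lemma 1.** Consider a deterministic procedure that chooses vectors $u\in\mathbb R^n$ one at a time, using the earlier answers. Let $V$ be their span.

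(a) Let $A$ be a $k\times n$ matrix with independent $N(0,1/n)$ entries, where $k\le n$. Suppose the answers are $Au$ and there are at most $k/16$ queries. Then, with probability at least $1-e^{-kr/8}$, $V$ has no $r$-dimensional subspace on which $\|Au\|\le\frac14\sqrt{k/n}\,\|u\|$.

(b) Let $x^*$ be uniform on the unit sphere. Suppose the answers are $u^\top x^*$ and there are at most $n/2$ queries. Then $\Pr\{\operatorname{dist}(x^*,V)\le1/2\}\le(3/4)^{n/4}$.

*Proof.* Orthonormalize the queries and pad them to the largest allowed number $N$.

(a) Given the past, the restriction of $A$ to the orthogonal complement of the earlier queries is still Gaussian with independent entries. Hence the answers, multiplied by $\sqrt n$, form a $k\times N$ standard Gaussian matrix $X$.

We may assume $r\le N$. Let $f(X)=\min\|XU\|_F$, over $N\times r$ matrices $U$ with orthonormal columns. This function is 1-Lipschitz, and $\mathbb Ef\ge\sqrt r\,\mathbb E\sigma_{\min}(X)\ge\frac34\sqrt{kr}$. The excluded subspace would give $f\le\frac14\sqrt{kr}$. Concentration yields the claim.

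(b) By rotation invariance, applied after each query, the answers have the law of the first $N$ coordinates of $x^*$. The probability is therefore that of $\chi^2_N\ge3\chi^2_{n-N}$, for independent chi-squared variables. It is at most

$$
\mathbb E\,e^{(\chi_N^2-3\chi_{n-N}^2)/6}=(3/2)^{N/2}\,2^{-(n-N)/2}\le(3/4)^{n/4}.\qquad\blacksquare
$$

## 3 Problem formulation

We take the plant of [4], $\dot x=u$ with $x\in\mathbb R^n$, and sample it at a fixed rate. A piecewise constant input can produce any sequence of probes $x_1,x_2,\dots$. The readings are

$$
y_t=(1+d_t)\,h(x_t),\qquad |d_t|\le\eta\le\tfrac12.\tag{2}
$$

A *sensor* is any rule that selects $d_t$ from $h$ and $x_1,\dots,x_t$. For a deterministic controller, this amounts to an arbitrary bounded gain error. As in [4], the Hessian is constant.

**Assumption 1.** The cost is $h(x)=(x-x^*)^\top H(x-x^*)$, where $\kappa^{-1}I\preceq H\preceq I$ and $\|x^*\|\le1$.

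The optimal value is thus known, and the sensor error vanishes at the optimum. Both features favor the controller.

**Definition 1.** A *controller with $M$ bits* has a fixed initial state and the form

$$
x_t=X_t(\zeta_t,\omega),\qquad \zeta_{t+1}=F_t(\zeta_t,y_t,\omega),\qquad \zeta_t\in\{0,1\}^M .
$$

The maps $X_t,F_t$ are arbitrary measurable maps that may depend on $n,\kappa,\eta$. The random seed $\omega$ is independent of the cost.

The state includes whatever determines the current position. Clocks, dither signals, random numbers and computation between samples are free.

**Definition 2.** The *optimal settling time* $\mathsf T(M)$ is the least $T$ for which some controller with $M$ bits achieves

$$
\Pr\Big\{\min_{t\le T}\|x_t-x^*\|\le\tfrac12\Big\}\ge\tfrac12
$$

for every cost satisfying Assumption 1 and every sensor.

This weak requirement strengthens the lower bounds. The two controllers that we construct are deterministic and can hold their final position. Our objective is to determine how $\mathsf T(M)$ depends on $M$. Throughout, we write

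$$
\ell=\frac{\ln\kappa}{\ln(1/\eta)},\qquad L=\ln(n\kappa).
$$

## 4 Controller design and memory analysis

### 4.1 Proposed Newton seeking system

The controller shapes its dither with the Hessian estimate, as in variable metric search [17]. It also lowers a regularization parameter geometrically, as in [18].

Assume $\lambda=128(n+1)\eta<1$, and put $\rho_i=4\lambda^i$. At the start of period $i$, the controller stores a quadratic model

$$
q_i(x)=\mu_i+(x-\hat x_i)^\top P_i(x-\hat x_i),\qquad q_0(x)=4(1+\|x\|^2).
$$

During the period, it takes the following steps.

1. It probes $\hat x_i+\sqrt{\rho_i}\,P_i^{-1/2}w$ for each $w\in\mathcal D$, and stores the readings to accuracy $\eta\rho_i$.
2. It forms their quadratic interpolant $\hat h$.
3. It sets $q_{i+1}=\hat h+\rho_{i+1}(1+\|x\|^2)$, rounding each coefficient to accuracy $\rho_{i+1}/(12(n+1))$.

The move from $\hat x_i$ to $\hat x_{i+1}$ is a regularized Newton step. Apart from rounding, adding a constant to all readings leaves the probes unchanged.

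**Lemma 2.** Under Assumption 1, the controller is well defined and $\|\hat x_i-x^*\|^2\le16\kappa\lambda^i$. Consequently,

$$
\mathsf T(M)\le 1+D\left\lceil\frac{\ln(64\kappa)}{\ln(1/\lambda)}\right\rceil\qquad\text{if } M\ge Cn^2\ln(n\kappa/\eta).
$$

*Proof.* Let $\Phi_i=h+\rho_i(1+\|x\|^2)$. We show by induction that $|q_i-\Phi_i|\le\Phi_i/3$ everywhere. This holds for $i=0$ because $0\le h\le2(1+\|x\|^2)$.

Assume it holds for $i$. Then $q_i\ge\frac23\rho_i(1+\|x\|^2)$ and $q_i(x^*)\le\frac83\rho_i$. Hence $P_i\succ0$ and $\frac23\rho_i\le\mu_i\le\frac83\rho_i$.

In the coordinate $w$, we have $q_i=\mu_i+\rho_i\|w\|^2$. At each probe, $h\le\frac32q_i\le7\rho_i$, so each stored reading has error at most $8\eta\rho_i$. By (1),

$$
|\hat h-h|\le16(n+1)\eta\rho_i(1+\|w\|^2)\le32(n+1)\eta\,\Phi_i\le\tfrac14\Phi_{i+1}.
$$

Rounding the coefficients adds at most $\Phi_{i+1}/12$, which closes the induction.

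It follows that $h(\hat x_i)\le\frac32\mu_i\le4\rho_i$, and this gives the distance bound. Until that bound reaches $1/4$, the controller stores at most $2D$ bounded numbers with $O(\ln(n\kappa/\eta))$ bits each. ∎

The problem can also be solved with nearly linear memory, at a much higher cost in time.

**Lemma 3.** Let $n$ be large, $\eta\le n^{-20}$, $\ell\ge1$ and $L\le n$. If $M\ge Cn\ell\ln\kappa$, then $\mathsf T(M)\le n^{C\ell}$.

*Proof.* See the Appendix. ∎

### 4.2 A family of costs and a sensor

Choose positive integers $p,m\le n/8$ and a number $G\ge2$ with $5G^{2p}\le\kappa$. Put $k=\lfloor n/(8p)\rfloor$ and $g_j=G^{1-j}$.

Draw $x^*$ uniformly from the unit sphere. Independently, draw $k\times n$ matrices $A_1,\dots,A_p$ with independent $N(0,1/n)$ entries. Set $A_{p+1}=I$ and

$$
h(x)=\frac15\sum_{j=1}^{p+1}g_j^2\,\|A_j(x-x^*)\|^2.\tag{3}
$$

Let $\mathcal E$ be the event that the matrix obtained by stacking $A_1,\dots,A_p$ has norm at most 2. Section 2.2 gives $\Pr(\mathcal E)\ge1-e^{-n/8}$. On $\mathcal E$, the cost (3) satisfies Assumption 1.

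Let $J=[\,I,\,-x^*\,]$, so that $J(x,1)=x-x^*$. On $\mathcal E$ we have $\|A_jJ\|\le3$. The kernel of $J$ is a line, and $\|Jv\|\ge\|v\|$ on its orthogonal complement. This gives the following fact.

> **(F)** If $\|A_jJv\|\le\sigma\|v\|$ on a subspace $U\subset\mathbb R^{n+1}$, then $\|A_ju\|\le\sigma\|u\|$ on $J(U\cap(\ker J)^\perp)$. The latter subspace has dimension at least $\dim U-1$.

Define the constants

$$
\xi=\frac{\eta}{100\sqrt p},\qquad s=\frac{G^{-p}}5,\qquad \tau_1=\xi s,\qquad \delta=\frac{\tau_1^2}{n^2}.
$$

The sensor keeps $p+1$ lists of vectors in $\delta\mathbb Z^{n+1}$. They are initially empty, and they are emptied on a schedule specified later. Let $Z_j$ be the matrix whose columns are the entries of list $j$. Let $\Gamma_j$ be $(A_jJZ_j)^\top(A_jJZ_j)$, with entries rounded to $\delta\mathbb Z$.

Given a probe $x$, the sensor sets $v_0=(x,1)/\|(x,1)\|$. For $j=1,\dots,p+1$, it performs three steps.

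1. Set $\tau_j=(\xi/g_j)\big(s^2+\sum_{i<j}g_i^2a_i^2\big)^{1/2}$.
2. Write $v_{j-1}=\pi+\beta u$. Here $\pi$ is in the span of list $j$, $u$ is a unit vector orthogonal to that span, and $\beta\ge0$. If $\beta>\tau_j$, round $u$ to a vector $z\in\delta\mathbb Z^{n+1}$ and append $z$ to the list.
3. Let $v_j=Z_jc_j$ be the orthogonal projection of $v_{j-1}$ on the span of the updated list. Set $a_j=\max(c_j^\top\Gamma_jc_j,0)^{1/2}$.

It then reports

$$
y=\tfrac15(1+\|x\|^2)\,\hat S^2,\qquad \hat S^2=\sum_{j=1}^{p+1}g_j^2a_j^2.\tag{4}
$$

An *overflow* is an attempt to append to a list that already has $m$ entries. The *run* is the closed loop formed by a controller and (4), stopped at the first overflow.

We record some elementary estimates. Step 1 gives

$$
\tau_{j+1}\ge G\tau_j,\qquad \tau_{j+1}\ge\xi Ga_j.\tag{5}
$$

Each appended vector satisfies $\|z-u\|\le\delta\sqrt n\le\tau_1^2$. Thus the entries of $Z_j^\top Z_j-I$ are at most $3\delta\sqrt n$ in modulus, and $Z_j^\top Z_j\succeq I/2$. Since $\|v_j\|\le1$, we get $\|c_j\|^2\le2$, and the rounding of $\Gamma_j$ changes $a_j^2$ by at most $n\delta\le\tau_1^2$. Therefore

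$$
\|v_j-v_{j-1}\|\le\tau_j,\qquad \big|a_j-\|A_jJv_j\|\big|\le\tau_1.\tag{6}
$$

**Lemma 4.** On $\mathcal E$, the reading (4) satisfies $|y-h(x)|\le\frac\eta2h(x)$ whenever $\|x-x^*\|>1/2$.

*Proof.* Let $S^2=\sum_jg_j^2\|A_jJv_0\|^2$, so that $h(x)=\frac15(1+\|x\|^2)S^2$. We have $\|(x,1)\|\le\|x-x^*\|+2\le5\|x-x^*\|$. The term $j=p+1$ then shows that $S\ge s$.

By (5) and (6), $\|v_j-v_0\|\le2\tau_j$. Hence

$$
g_j\big|a_j-\|A_jJv_0\|\big|\le7g_j\tau_j\le7\xi(S+\hat S).
$$

The triangle inequality in $\mathbb R^{p+1}$ gives $|\hat S-S|\le\frac\eta{10}(S+\hat S)$. In particular $\hat S\le\frac{11}9S$, and so

$$
|\hat S^2-S^2|\le\tfrac\eta{10}(S+\hat S)^2\le\tfrac\eta2S^2.\qquad\blacksquare
$$

On $\mathcal E$, we thus obtain a sensor satisfying (2). It uses (4) until an overflow occurs or a probe comes within $1/2$ of $x^*$, and it reports exact values from then on.

**Lemma 5.** Suppose list $p+1$ is not emptied during the first $T$ samples. With this sensor, every controller satisfies

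$$
\Pr\Big\{\mathcal E,\ \min_{t\le T}\|x_t-x^*\|\le\tfrac12\Big\}\le\Pr\{\mathcal E,\ \text{the run overflows by time }T\}+T(3/4)^{n/4}.
$$

*Proof.* Fix $\omega$, the matrices $A_j$ and a time $t\le T$. For $z\in\mathbb R^{n+1}$, let $\bar z$ denote its first $n$ coordinates.

The matrices $\Gamma_1,\dots,\Gamma_p$ depend on $x^*$ only through the $pk$ entries of $A_1x^*,\dots,A_px^*$. Since $\|x^*\|=1$, the matrix $\Gamma_{p+1}$ depends on $x^*$ only through the numbers $\bar z^\top x^*$, for $z$ in list $p+1$. The run can therefore be reproduced with at most $pk+m\le n/4$ adaptive linear queries to $x^*$.

If the run reaches time $t$, add $x_t$ as one more query. By Lemma 1(b), this probe is within $1/2$ of $x^*$ with probability at most $(3/4)^{n/4}$. Sum over $t$. The actual loop agrees with the run up to the first such probe or overflow. ∎

### 4.3 Controllers with subquadratic memory

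It remains to show that a controller with little memory cannot cause an overflow. Assume

$$
n\le M\le \frac{c_0n^2}{L^7},\qquad p=\left\lfloor\frac{\ln(\kappa/5)}{2\ln(10^5L/\eta)}\right\rfloor\ge1,\tag{7}
$$

where $c_0$ is a sufficiently small absolute constant. Then $p\le L$, $L\ge20$ and $L^7\le c_0n$. In particular, $n$ is large and $k\ge n/(16p)$. Choose

$$
G=\frac{10^5L}\eta,\qquad r=\Big\lceil\frac{32M}k\Big\rceil,\qquad m=\lceil L\rceil r,\qquad B=\Big\lfloor\frac k{16m}\Big\rfloor .
$$

Direct substitution gives

$$
m\le\frac{1056ML^2}n\le\frac n8,\qquad B\ge\frac{n^2}{10^6ML^3}\ge1,\qquad \frac1{\tau_1}\le5G^{p+1}\le\kappa.\tag{8}
$$

List $j$ is emptied after every $mB^{j-1}$ samples. We call these intervals the *windows* of list $j$. The horizon is $T=mB^p\le n^p$, which is one window of list $p+1$.

Let $j\le p$, and let $\mathcal I$ be a window of list $j+1$. Denote by $W_{j,\mathcal I}$ the span of all vectors that the run appends to list $j$ during $\mathcal I$. There are at most $Bm\le k/16$ such vectors. Put

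$$
\sigma=\tfrac14\sqrt{k/n}\ge\frac1{16\sqrt p}.
$$

Call $(j,\mathcal I)$ *bad* if $JW_{j,\mathcal I}$ has an $r$-dimensional subspace on which $\|A_ju\|\le\sigma\|u\|$.

**Lemma 6.** For each pair $(j,\mathcal I)$, we have $\Pr\{\mathcal E,\ (j,\mathcal I)\text{ is bad}\}\le e^{-2M}$.

*Proof.* Fix $\omega$, $x^*$ and all the matrices except $A_j$. Information about $A_j$ can enter the window through the controller state and through the lists of higher index. We summarize both in a *record*, which consists of:

- the controller state at the start of $\mathcal I$;
- the lengths of lists $j+1,\dots,p+1$ and the entry times of their vectors;
- the Euclidean inner products among these vectors;
- the matrices $\Gamma_{j+1},\dots,\Gamma_{p+1}$.

The lists are taken at the end of $\mathcal I$, before emptying, or when the run stops. None of them is emptied inside $\mathcal I$. The record does not contain the vectors themselves.

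We first count the records that can occur on $\mathcal E$. There are at most $pm$ vectors, each with an entry time at most $n^p$. Their inner products lie in $\delta^2\mathbb Z\cap[-4,4]$. The entries of the $\Gamma_i$ lie in $\delta\mathbb Z\cap[-40,40]$. By (8), $1/\delta\le e^{2L}$. The records therefore belong to a fixed set of size at most

$$
2^M\exp(Cp^2m^2L)\le2^M\exp(C'L^7M^2/n^2)\le e^{2M},
$$

where the last step uses (7).

Next, we simulate the window from a given record. Lists $1,\dots,j+1$ are empty at its start. We build them by the sensor's rule, whose thresholds involve only lower indices. The only access to $A_j$ is one product $A_j(Jz)$ for each vector $z$ appended to list $j$. At each sample, this yields $a_1,\dots,a_{j+1}$ and $c_{j+1}$.

For $i>j+1$, the entry times tell us which vectors are currently in list $i$. Moreover,

$$
c_i=(Z_i^\top Z_i)^{-1}(Z_i^\top Z_{i-1})\,c_{i-1}.
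$$

Both matrices in this formula can be read from the record, and so can $\Gamma_i$. We thus obtain every $a_i$, the reading (4), and the next controller state. We stop the simulation if a list overflows or a step is undefined.

For each *fixed* record, the simulation is a procedure that is chosen independently of $A_j$ and makes at most $k/16$ queries to it. By Lemma 1(a), the span of its queries contains the subspace in question with probability at most $e^{-kr/8}\le e^{-4M}$. For the true record, that span contains $JW_{j,\mathcal I}$. A union bound over the records completes the proof. ∎

**Lemma 7.** If no pair is bad, the run does not overflow by time $T$.

*Proof.* List 1 receives at most one vector per sample, so it cannot overflow. Suppose that list $j+1$ overflows during its window $\mathcal I$. It has then received $m$ vectors in that window.

Let $W=W_{j,\mathcal I}$. Let $U\subset W$ be spanned by the right singular vectors of $A_jJ|_W$ whose singular values are at most $\sigma$. The pair is not bad, so (F) gives $\dim U\le r$. Also,

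$$
\operatorname{dist}(v,U)\le\|A_jJv\|/\sigma\qquad(v\in W).
$$

Consider one of the $m$ samples at which list $j+1$ received a vector. Write $\tau=\tau_{j+1}$ for that sample. We have $v_j\in W$, so (5) and (6) give

$$
\operatorname{dist}(v_j,U)\le\frac{a_j+\tau_1}\sigma\le\frac{2\tau}{\xi G\sigma}\le0.032\,\tau .
$$

In the notation of step 2, $v_j=\pi+\beta u$ with $\tau<\beta\le1$. Set $w=(\pi+\beta z)/\tau$, so that $\|w-v_j/\tau\|\le\tau_1\le0.01$. The vector $w$ lies in the span of the updated list, and it is at distance at least $1/2$ from the span of the previous list. In addition,

$$
\operatorname{dist}(w,U)\le\tfrac1{20},\qquad \|w\|\le2/\tau\le\kappa .
$$

Form the matrix with these $m$ vectors $w$ as columns. By Gram–Schmidt, the product of its singular values is at least $2^{-m}$. Each of the $r$ largest is at most $\sqrt m\,\kappa\le e^L$.

The matrix is within $\sqrt m/20$ of a matrix of rank at most $r$, in the Frobenius norm. Hence the squares of the other $m-r\ge m/2$ singular values sum to at most $m/400$, and the geometric mean of these values is below $1/8$. We conclude that

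$$
2^{-m}\le e^{Lr}\,8^{-(m-r)},\qquad\text{that is,}\qquad m\ln4\le r(L+\ln8).
$$

This contradicts $m\ge Lr$ and $L\ge20$. ∎

**Theorem 1.** Assume (7). For every controller with $M$ bits, there are a cost satisfying Assumption 1, with $\|x^*\|=1$, and a sensor such that, with probability at least $1-e^{-n/20}$,

$$
\|x_t-x^*\|>\frac12\qquad\text{for all }\ t\le\left(\frac{n^2}{10^6ML^3}\right)^{p}.
$$

*Proof.* There are at most $pT$ pairs $(j,\mathcal I)$. By Lemmas 5, 6 and 7, the conditional probability, given $\mathcal E$, of coming within $1/2$ of $x^*$ by time $T$ is at most

$$
\frac{pTe^{-2M}+T(3/4)^{n/4}}{1-e^{-n/8}}\le e^{-n/20}.
$$

Here we used $M\ge n$ and $\ln T\le L^2\le n^{2/7}$. Some cost in $\mathcal E$ has a success probability no larger than this average. Finally, $T\ge B^p$, and (8) bounds $B$. ∎

### 4.4 The optimal settling time

The same construction, with one random matrix, shows that more memory cannot improve the order of Lemma 2.

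**Lemma 8.** Let $n$ be large, $\eta\le n^{-2}$, $\ell\ge20$ and $L\le n$. Then $\mathsf T(M)\ge n^2\ell/4000$ for every $M$.

*Proof.* See the Appendix. ∎

Combining the four bounds gives the main result.

**Theorem 2.** Fix $0<\epsilon<1/2$, and let $n$ be sufficiently large. Suppose that $\eta\le n^{-2}$, $\ell\ge20$ and $\ln\kappa\le n^{\epsilon/8}$.

1. If $M\ge Cn^2\ln\kappa$, then $cn^2\ell\le\mathsf T(M)\le Cn^2\ell$. The Newton seeker of Section 4.1 attains the upper bound.
2. If $M\le n^{2-\epsilon}$, then $\mathsf T(M)\ge n^{\epsilon\ell/6}$.
3. If $\eta\le n^{-20}$ and $M\ge n^{1+\epsilon}$, then $\mathsf T(M)\le n^{C\ell}$.

*Proof.* For large $n$ we have $\lambda\le\eta^{1/3}$ and $\ln(n\kappa/\eta)\le2\ln\kappa$. Part 1 then follows from Lemmas 2 and 8.

For part 2, we may take $M=\lfloor n^{2-\epsilon}\rfloor$. Since $L\le2n^{\epsilon/8}$, the memory condition in (7) holds, and $n^2/(10^6ML^3)\ge n^{\epsilon/2}$. Also $p\ge\lfloor\ell/2.2\rfloor\ge\ell/3$. Theorem 1 gives the claim.

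Part 3 is Lemma 3, because $Cn\ell\ln\kappa\le n^{1+\epsilon}$. ∎

## 5 Illustrative cases

We let $n\to\infty$ with $\ln\kappa=n^{o(1)}$ and $\ln\kappa/\ln n\to\infty$.

**Nearly linear memory.** Let $\eta=n^{-2}$. The Newton seeker settles in $O(n^2\ln\kappa/\ln n)$ samples. For $M=n^{1+o(1)}$, Theorem 1 gives $\mathsf T(M)\ge\kappa^{1/4-o(1)}$. With words of $n^{o(1)}$ bits, this class contains gradient ESC, momentum, diagonal scaling and quasi-Newton updates of bounded rank. For $M=n^{3/2}$, the bound is still $\kappa^{1/8-o(1)}$.

**Real-valued states.** Consider a sampled loop with $N$ real states, including $x$. Suppose that, even when each state is perturbed by up to $1/R$ at each sample, the states stay in $[-R,R]$ and the objective is met. Rounding to multiples of $1/R$ is such a perturbation, so Theorem 1 applies with $M=O(N\ln R)$. If $\eta=n^{-2}$ and $\ln R=n^{o(1)}$, a settling time polynomial in $n$ and $\ln\kappa$ therefore requires $N\ge n^{2-o(1)}$ states.

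**Independent noise.** Let $y_t=e^{\nu\varepsilon_t}h(x_t)$, where the $\varepsilon_t$ are independent standard Gaussians and $\nu=n^{-\gamma}$ for a fixed $\gamma\ge0$. Then a controller with $n^{2-\epsilon}$ bits needs more than

$$
T_0=\exp\Big(\tfrac12\sqrt{\epsilon\ln n\,\ln\kappa}\Big)
$$

samples, which is superpolynomial in $n$.

To prove this, suppose it succeeds by time $T_0$ with probability at least $1/2$ on every cost. Connect it to a sensor (2) with $\eta=\nu/(4T_0)$, and let it generate the factors $e^{\nu\varepsilon_t}$ from its seed. Each logarithmic reading is shifted by at most $2\eta$, which changes its law by at most $\eta/\nu$ in total variation. The success probability thus remains at least $1/4$. For this $\eta$, we have $p=(1-o(1))\ln\kappa/(2\ln T_0)$. Theorem 1 then bounds the success probability by $e^{-n/20}$ up to time $T_0^{2-o(1)}$, a contradiction.

## 6 Conclusion

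For quadratic maps measured with a small relative error, a Newton seeker has a settling time of optimal order, logarithmic in the condition number. Reducing the memory to $n^{2-\epsilon}$ bits turns the linear dependence on $\ell$ into an exponential one, whatever the controller. Storage of nearly the size of a Hessian is therefore necessary for the performance that motivates Newton seeking.

The constants in the exponent of $n^{\Theta(\ell)}$ are not matched, and the lower one depends on $\epsilon$. The analysis concerns sampled cost values. It does not cover gradient sensors or ideal analog loops of unlimited bandwidth.

## Appendix

### Proof of Lemma 3

The construction combines nested proximal steps, shifted rounding as in [19], and modular linear algebra as in [8]. Enlarging $\eta$ by a factor of at most 2, assume that $\eta=K^{-6}$ for an integer $K$. In this proof, let $p=\lceil\ln\kappa/\ln K\rceil$, so that $p=O(\ell)$ and $p\le n$. Define

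$$
f_0=h+K^{-p},\qquad f_{j+1}(x)=\min_z\{Kf_j(z)+\|z-x\|^2\}.
$$

Then

$$
f_j(x)=K^{j-p}+(x-x^*)^\top H_j(x-x^*),\qquad H_0=H,\qquad H_{j+1}^{-1}=I+H_j^{-1}/K .
$$

It follows that $H_j\preceq I$, $f_{j+1}\ge f_j/2$ and $H_p\succeq I/3$. The minimizer is $z=x^*+(I+KH_j)^{-1}(x-x^*)$. For $j=p$ and $x=0$, it is within $3/K$ of $x^*$.

We construct routines that evaluate $f_j$ with relative error at most $\eta(1+(j+1)/n^2)\le2\eta$. One sample suffices for $f_0$. Given the routine for $f_j$, we evaluate $f_{j+1}(x)$ in three steps.

*Step 1: repeatable readings.* One call provides a number $\varrho>0$ with $\frac23f_j(x)\le\varrho^2\le\frac32f_j(x)$. Put $\phi(w)=f_j(x+\varrho w)/\varrho^2$. On $\mathcal D$ we have $\phi\le7$, so each call returns $\phi(w)$ with error at most $e=16\eta$.

Consider the $D+1$ grids $10e\,(i+(D+1)\mathbb Z)$, for $0\le i\le D$. Each of the $D$ true values is within $4e$ of at most one grid. Some grid is therefore more than $4e$ from all of them.

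Test the grids in turn, reading each node once. Accept a grid if all readings are more than $2e$ from it. Some grid is accepted, and every true value is more than $e$ from that grid. All later readings of a node then fall in the same cell of the grid.

Replace each reading by the left endpoint of its cell. This gives repeatable access to a table, without storing it. Its entries lie in $160\eta\mathbb Z$ and have errors $O(n^2\eta)$.

*Step 2: the linear system.* Let $\hat b,\hat Q$ be the interpolation coefficients of the table. Each is obtained from at most four entries. We solve

$$
(I+K\hat Q)\hat w=-K\hat b .
$$

After multiplication by $K^5$, this system has integer entries of size $O(K^6)$. The determinants in Cramer's rule have $O(n\ln K)$ bits.

Modulo a prime larger than $n$, Newton's identities give a determinant from the traces of the first $n$ powers of the matrix. These traces can be computed by repeated matrix–vector products, with $n^{O(1)}$ table reads and $O(n)$ stored residues. We use $O(n\ln K)$ primes of size $n^{O(1)}$, and apply the Chinese remainder theorem one prime at a time until the determinant is determined. We then round each coordinate of $\hat w$ and reuse the workspace. The whole solve takes $n^{O(1)}$ calls and $O(n\ln\kappa)$ bits.

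*Step 3: accuracy.* Let $w^*$ minimize $F(w)=K\phi(w)+\|w\|^2$. The exact system has the matrix $I+KH_j\succeq I$. The matrix and the right-hand side are perturbed by $O(Kn^3\eta)=o(1)$ in norm. Hence

$$
\|\hat w-w^*\|\le CKn^3\eta\,(1+\|w^*\|).
$$

Also $F(w^*)=f_{j+1}(x)/\varrho^2\ge\max(1/3,\|w^*\|^2)$. Therefore

$$
0\le F(\hat w)-F(w^*)\le(K+1)\|\hat w-w^*\|^2\le CK^3n^6\eta^2F(w^*)\le C'n^{-4}\eta\,F(w^*).
$$

Let $\hat z=x+\varrho\hat w$. Call the routine for $f_j$ at $\hat z$, multiply the result by $K$, and add $\|\hat z-x\|^2$. This increases the relative error by $O(n^{-4}\eta)$, which is within the allowance $\eta/n^2$.

Each level of recursion multiplies $1+\|x-x^*\|$ by at most a constant. All points therefore have norm at most $\kappa^C$, and all function values lie in $[\kappa^{-C},\kappa^C]$. Rounding stored numbers to $O(\ln\kappa)$ binary places is thus absorbed in the estimates above.

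The recursion has $O(\ell)$ levels, so it uses $O(n\ell\ln\kappa)$ bits and $n^{O(\ell)}$ samples. The point $\hat z$ computed for $f_{p+1}(0)$ is within $3/K+o(1)\le1/2$ of $x^*$. ∎

### Proof of Lemma 8

Use the construction of Section 4.2 with

$$
p=1,\qquad G=\sqrt{\kappa/5},\qquad m=2\lfloor n/16\rfloor,\qquad T=\lfloor n^2\ell/4000\rfloor .
$$

Empty list 1 after every sample, and never empty list 2. In (4), replace $\hat S^2$ by the nearest power of $1+\eta/4$ in $[1/(20\kappa),30]$. There are at most $CL/\eta\le\eta^{-2}/2$ such powers.

In the setting of Lemma 4, we have $1/(5\kappa)\le S^2\le10$. The total relative error therefore remains at most $\eta$. The proof of Lemma 5 is unchanged. Since $T\le n^3$, it suffices to show that $\Pr\{\mathcal E,\text{ overflow by time }T\}\to0$.

Suppose that $\mathcal E$ holds and list 2 receives $m$ vectors. Let $V$ have as columns the vectors $v_0$ at these samples. Let $V'$ have as columns the corresponding vectors $\pi+\beta z$ from step 2 for list 2.

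Since $\beta>\tau_2\ge\xi/5$, each column of $V'$ is at distance at least $\xi/10$ from the span of the earlier columns. Also $\|V'\|\le\sqrt n$. Comparing with the product of the singular values shows that the $(m/2)$-th largest is at least $\xi^2/(100\sqrt n)\ge2\eta^3$. By (6), $\|V-V'\|\le\sqrt n/G\le\eta^3$. Hence $V$ has at least $m/2$ singular values that are no smaller than $\eta^3$.

At the same samples we have $\tau_2<1$. Then (5) and (6) give $\|A_1Jv_0\|\le a_1+4\tau_1\le2/(\xi G)$. Consequently,

$$
\|A_1JV\|\le\frac{\sqrt n}{\xi G}\le\eta^{-2}\kappa^{-1/2}.
$$

On the span of the $m/2$ leading left singular vectors of $V$, the norm of $A_1J$ is therefore at most $\eta^{-5}\kappa^{-1/2}\le\kappa^{-1/4}$. By (F), $A_1$ has norm at most $\kappa^{-1/4}$ on a subspace of dimension $m/2-1$ that is determined by $V$ and $x^*$.

Fix $\omega$ and $x^*$. The matrix $V$ is determined by the sequ
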